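# Irreversible Investment with Non Convex Costs and a One-Dimensional Price: Free Boundaries as Shock Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Angelis, Ferrari, Martyr and Moriarty (2016) found that non convex costs can produce a kinked boundary for entry into an irreversible investment plan. Their analysis concerns one price model and two parameter regimes. Here the price is a general non-explosive one-dimensional diffusion, and the costs satisfy only smoothness and integrability conditions. We show that a Legendre transform turns the investment problem into a scalar conservation law. The waiting intervals are its shocks and the gradient constraint is its entropy condition. When the marginal gain has integrable local variation in the price, we obtain a sharp bound on a weighted average number of waiting intervals. Finally, suppose that the data are tame and that the marginal gain changes sign at most once in the price, as in the Ornstein–Uhlenbeck model with any analytic penalty. Then, with no genericity assumption, the investment and entry boundaries consist of finitely many analytic arcs, and an optimal control has a bounded number of jumps.

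**MSC2010 Classification:** 93E20, 60G40, 35L65, 35R35, 03C64.

**JEL Classification:** C61, D92, Q41.

**Key words:** irreversible investment, singular stochastic control, optimal entry, conservation laws, repelling boundaries, o-minimality.

## 1 Introduction

This paper concerns the shape of optimal policies for irreversible investment, and for entry into an investment plan, when costs are not convex in the control. The model case is the contract of [9]. An investor who accepts a premium must deliver electricity at a random time, and can prepare by filling a store at a spot price which may be negative. We retain the one-dimensional price and the bounded monotone inventory, and allow both the diffusion and the costs to be general.

With convex costs each unit of inventory is bought at the solution of its own stopping problem (see [14]). Without convexity these stopping times need not occur in the right order, and explicit solutions are scarce. Scale economies under a geometric Brownian motion are treated in [12]. For the electricity problem, two of the three Ornstein–Uhlenbeck regimes are solved in [10] and the Brownian case in [11]. These solutions exhibit *repelling* boundaries, at which the control jumps and smooth fit fails. The corresponding entry region can be disconnected [9], as can the waiting region in a related problem with discretionary stopping [17]. It is suggested in [10, 11] that such problems have to be handled one at a time, and that general diffusions may be out of reach.

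We prove three results for general diffusions, under the standing Assumption 2.1. They are expressed through the marginal gain $f(x,c)$ of holding inventory $c$ at price $x$.

1. *The investment problem is equivalent to a scalar conservation law* (Theorem 4.2). Spare capacity plays the role of time, and the flux is an explicit transform of $f$. The value and the waiting region are thus obtained from an initial value problem, without guessing the geometry.
2. *The variation of $f$ in the price controls the number of boundaries* (Theorem 5.1 and Corollary 5.2). The bounds are local in the price, are averaged over inventory levels or premiums, and have constants independent of the diffusion.
3. *The solution has a finite description if the data are tame and $f(\cdot,c)$ has at most one zero, at which it changes sign* (Theorems 6.2 and 6.4). The direction of the sign change may vary with $c$. This covers every regime of [9] for any analytic penalty, convex or not.

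Several ingredients are borrowed. The reduction of stopping problems to concave envelopes is that of [8], iterated as in [6]. The link between envelopes and first order equations underlies Hopf's formula [2] and the theory of sticky particles [4]. The same evolution of envelopes, with its dual Hamilton–Jacobi equation, occurs for games with incomplete information [5]. The contribution of Section 4 is to identify singular control with this structure. For a time-independent flux with one inflection point, piecewise smoothness for *generic* data is proved in [7]. Our flux depends on time and need not be Lipschitz, and we treat every tame datum by means of [18].

Section 2 sets out the problem and Section 3 reduces it to concave envelopes. The three results are proved in Sections 4, 5 and 6. Section 7 concludes, and two appendices contain auxiliary proofs and facts on tame sets.

## 2 Problem Formulation

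Let $B$ be a Brownian motion with its augmented filtration. The price takes values in an open interval $\mathcal I$ and solves
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x .$$
Let $\mathbb L$ be its generator, fix $\lambda>0$, and write $\mathcal Rj(x):=\mathsf E\int_0^\infty e^{-\lambda t}j(X_t)\,dt$. On functions of $(x,c)$ these operators act in $x$. The running cost is $H(x,c)$ and the unit purchase cost is $q(x)$.

**Assumption 2.1.**

(a) $\mu,\sigma\in C^1(\mathcal I)$, $\sigma>0$, and $X$ never reaches the ends of $\mathcal I$.

(b) $H$ and $H_c$ are continuous on $\mathcal I\times[0,1]$, and $q=\mathcal R\tilde q$ with $\tilde q$ continuous. The function $\bar H:=|\tilde q|+\max_c(|H|+|H_c|)$ satisfies $\mathcal R\bar H<\infty$.

This assumption is in force throughout. A control $\nu$ is nondecreasing, left-continuous and adapted, with $\nu_0=0$ and $C_t:=c+\nu_t\le1$. The investment and entry problems are
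$$U(x,c):=\inf_\nu\mathsf E\int_0^\infty e^{-\lambda t}\big(H(X_t,C_t)\,dt+q(X_t)\,d\nu_t\big),$$
$$V(x,c):=\inf_{\tau,\ \nu:\,\nu_\tau=0}\mathsf E\Big[\int_\tau^\infty e^{-\lambda t}\big(H(X_t,C_t)\,dt+q(X_t)\,d\nu_t\big)-e^{-\lambda\tau}P_0\Big].$$
Here $P_0\in\mathbb R$ is the premium, $\tau$ is a stopping time, and discounted payments at infinite times are zero.

Define the *marginal gain* $f:=-H_c-\tilde q$, and let $\tau_{c'}:=\inf\{t:C_t>c'\}$. Fubini's theorem and the strong Markov property give $U=\mathcal RH-W$, where
$$W(x,c):=\sup_\nu\mathsf E\int_0^\infty e^{-\lambda t}\!\int_c^{C_t}\!f(X_t,c')\,dc'\,dt=\sup_\nu\mathsf E\int_c^1e^{-\lambda\tau_{c'}}\mathcal Rf(X_{\tau_{c'}},c')\,dc'. \tag{2.1}$$

In [9] one has $\mu(x)=\theta(\bar\mu-x)$ with $\theta,\bar\mu>0$, constant $\sigma$, $q(x)=x$ and $H=\lambda x\Phi(c)$. Hence
$$f(x,c)=\theta\bar\mu-\big(\lambda+\theta+\lambda\Phi'(c)\big)x. \tag{2.2}$$

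## 3 Concave Envelopes and Background Material

Let $\psi$ and $\phi$ be the increasing and decreasing fundamental solutions of $\mathbb Lv=\lambda v$, and put $h:=\phi+\psi$. Since the ends of $\mathcal I$ are unattainable, $y:=\psi/h$ is a diffeomorphism of $\mathcal I$ onto $(0,1)$. We identify $x$ with $y(x)$, and write $\hat v$ for $v/h$ regarded as a function of $y$.

For locally bounded $j$ with $\mathcal R|j|<\infty$, the Green formula [3, Ch. II] becomes
$$\widehat{\mathcal Rj}(y)=\int_0^1(y\wedge\eta)(1-y\vee\eta)\,\kappa(\eta)j(\eta)\,d\eta,\qquad\kappa:=\frac{2}{\sigma^2h\,(y')^2}. \tag{3.1}$$
Thus $\widehat{\mathcal Rj}$ is continuous on $[0,1]$, vanishes at both ends, and has second derivative $-\kappa j$.

We refer to the spare capacity $s=1-c$ as *time*, and set
$$w(\cdot,s):=\hat W(\cdot,1-s),\qquad g(\cdot,s):=\widehat{\mathcal Rf}(\cdot,1-s),\qquad G(y,s):=\int_0^sg(y,s')\,ds'.$$
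The function $g$ is continuous on $[0,1]^2$, and $F:=-g_{yy}=\kappa f$. The *free evolution from $s'$* is
$$w^{s'}(y,s):=w(y,s')+G(y,s)-G(y,s').$$
It corresponds to buying the amount $s-s'$ at once and then acting optimally. We write $\operatorname{cav}$ for the least concave majorant on $[0,1]$. The next four statements are proved in Appendix A.

**Proposition 3.1.** *For a partition $s'=s_0<\dots<s_n=s$ define*
$$w_0:=w(\cdot,s'),\qquad w_i:=\operatorname{cav}\big(w_{i-1}+G(\cdot,s_i)-G(\cdot,s_{i-1})\big). \tag{3.2}$$
*Then $w_n\to w(\cdot,s)$ uniformly as the mesh tends to zero. Moreover*
$$-\hat V(\cdot,c)=\operatorname{cav}\big(P_0/h-\hat U(\cdot,c)\big). \tag{3.3}$$

**Lemma 3.2.** *Let $v=\widehat{\mathcal Rj}$ be as in (3.1) and $D:=\{\operatorname{cav}v=v\}$. Then $\operatorname{cav}v=\widehat{\mathcal R(j1_D)}$ and $j\ge0$ a.e. on $D$. An open interval on which $j<0$ a.e. does not meet $D$. An open interval on which $j\ge0$ a.e. meets $D$ in a connected set.*

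**Proposition 3.3.**

(i) *$w$ is continuous, concave in $y$ and Lipschitz in $s$, and $w-G$ is nondecreasing in $s$.*

(ii) *$W=\mathcal Rm$, where $m=(\mathbb L-\lambda)U+H$ satisfies $0\le m\le\bar H$. In (3.2) one has $w_i=\widehat{\mathcal Rm_i}$, with*
$$m_i=(m_{i-1}+f_i)1_{D_i},\qquad f_i:=\int_{1-s_i}^{1-s_{i-1}}f(\cdot,c)\,dc, \tag{3.4}$$
*where $D_i$ is the contact set at step $i$. Also $m_n\to m(\cdot,1-s)$ weak\* on compact sets.*

(iii) *If $w^{s'}(\cdot,s'')$ is concave on an interval $Y$ for every $s''\in[s',s]$, then $(w-w^{s'})(\cdot,s)$ is convex on $Y$.*

In particular $w(\cdot,s)$ is $C^1$ on $(0,1)$. The *face* of $y$ at time $s$ is the largest closed interval containing $y$ on which $w(\cdot,s)$ is affine. Distinct faces are disjoint. A face is *proper* if it is not a point.

The interiors of proper faces correspond to the maximal open intervals on which $(\mathbb L-\lambda)U+H=0$. We call these the *waiting intervals* at level $c$.

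**Proposition 3.4.** *Let $0<s<1$.*

(i) *Uniformly in $y$, $w(\cdot,s+\varepsilon)=\operatorname{cav}\big(w(\cdot,s)+\varepsilon g(\cdot,s)\big)+o(\varepsilon)$ as $\varepsilon\downarrow0$.*

(ii) *On each face at time $s$, the function $g(\cdot,s)$ lies below its chord, and $\partial_s^+w(\cdot,s)$ equals that chord. Hence $\pi:=\partial_s^+w-g$ is nonnegative and vanishes outside the interiors of proper faces.*

(iii) *If $w(\cdot,s)$ is affine on $[a,b]$, and $g(\cdot,s')$ lies below its chord on $[a,b]$ for all $s'\in[s,s'']$, then $w(\cdot,s'')$ is affine on $[a,b]$.*

Note that $\pi=(U_c+q)/h$, with $U_c$ the left derivative. The inequality $\pi\ge0$ is therefore the gradient constraint of the HJB equation.

## 4 The Dual Conservation Law

Consider the initial value problem
$$\partial_su=\partial_p\,g(u,s),\qquad u(p,0)=1_{\{p>0\}},\qquad(p,s)\in\mathbb R\times[0,1]. \tag{4.1}$$
We use the entropy inequalities of [15].

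**Definition 4.1.** A *monotone entropy solution* is a distributional solution $u$ of (4.1) with values in $[0,1]$ such that:

- $u$ is nondecreasing in $p$;
- $s\mapsto u(\cdot,s)-1_{\{p>0\}}$ is continuous in $L^1(\mathbb R)$ and vanishes at $s=0$;
- for each $y\in(0,1)$,
$$\mathcal E_y:=\partial_s(u-y)^+-\partial_p\big[1_{\{u>y\}}\big(g(u,s)-g(y,s)\big)\big]\le0 .$$

**Theorem 4.2.** *Problem (4.1) has exactly one monotone entropy solution $u$, and*
$$U(x,1-s)=\mathcal RH(x,1-s)-h(x)\inf_{p\in\mathbb R}\Big(\int_{-\infty}^pu(p',s)\,dp'-p\,y(x)\Big). \tag{4.2}$$
*The function $u(\cdot,s)$ has a jump from $a$ to $b$ if and only if $[a,b]$ is a proper face. The entropy production is*
$$\mathcal E_y=-\pi(y,s)\,\delta\big(p+w_y(y,s)\big). \tag{4.3}$$

*Proof.* Step 1. *Existence.* Let $Z(p,s):=\max_y\big(py+w(y,s)\big)$ and $u:=Z_p$. Then $Z\to0$ as $p\to-\infty$ and $Z-p\to0$ as $p\to\infty$. Convex duality gives (4.2) and the description of the jumps. The norm $\int|u-1_{\{p>0\}}|\,dp=2Z(0,s)$ is continuous in $s$, and $u(\cdot,s')\to u(\cdot,s)$ a.e. as $s'\to s$. This gives continuity in $L^1$.

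By Proposition 3.4(i),
$$Z(p,s+\varepsilon)=\max_y\big(py+w(y,s)+\varepsilon g(y,s)\big)+o(\varepsilon).$$
Hence $\partial_s^+Z=g(u,s)$ wherever the maximiser is unique. Since $Z$ is Lipschitz, (4.1) holds.

Fix $y\in(0,1)$ and put $Z^y(p,s):=\max_{\eta\ge y}\big(p(\eta-y)+w(\eta,s)\big)$. On the open set $\{p>-w_y(y,s)\}$ we have $u>y$ and $Z^y=Z-py$. On $\{p<-w_y(y,s)\}$ we have $u<y$ and $Z^y=w(y,s)$. Thus the Lipschitz function $Z^y$ satisfies, almost everywhere, $\partial_pZ^y=(u-y)^+$ and
$$\partial_sZ^y-1_{\{u>y\}}\big(g(u,s)-g(y,s)\big)=g(y,s)+\pi(y,s)1_{\{p<-w_y(y,s)\}} .$$
Differentiation in $p$ yields (4.3).

Step 2. *Uniqueness.* Let $\tilde u$ be a monotone entropy solution and $\tilde Z:=\int_{-\infty}^p\tilde u$. Since $g$ vanishes at $y=0,1$, the equation gives $\tilde Z_s=g(\tilde u,s)$ a.e., and $\tilde Z-p\to0$ as $p\to\infty$. Consequently
$$\tilde w(y,s):=\inf_p\big(\tilde Z(p,s)-py\big)=-\int\big[(\tilde u-y)^+-(1-y)1_{\{p>0\}}\big]\,dp .$$
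This function is continuous, concave in $y$, and zero for $y\in\{0,1\}$ or $s=0$. Integrating the entropy inequality over $p$ shows that $\tilde w-G$ is nondecreasing in $s$. Induction in (3.2) then gives $\tilde w\ge w$.

Suppose that $\tilde w\ne w$. For small $\varepsilon>0$ there is a constant $k>0$ such that
$$\chi:=w+\varepsilon y(1-y)+\varepsilon s+k$$
dominates $\tilde w$ and touches it at some $(y,s)$ with $0<y<1$ and $s>0$. Put $p:=-\chi_y(y,s)$. By strict concavity of $\chi$, the point $y$ is the only maximiser of $p\eta+\tilde w(\eta,s)$. Hence $\tilde u$ is continuous at $(p,s)$ with value $y$, and
$$\tilde Z(p,s-\delta)=\tilde Z(p,s)-\delta g(y,s)+o(\delta).$$
Let $y_\delta$ maximise $p\eta+\tilde w(\eta,s-\delta)$, so that $y_\delta\to y$. Since $w-G$ is nondecreasing,
$$\tilde Z(p,s-\delta)\le py_\delta+\chi(y_\delta,s-\delta)\le\tilde Z(p,s)-\delta\big(g(y,s)+\varepsilon\big)+o(\delta).$$
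The last two displays are incompatible. ∎

**Remark 4.3.** In this correspondence the two assertions of Proposition 3.4(ii) are Oleinik's chord condition and the Rankine–Hugoniot relation. Smooth fit at an end of a waiting interval means that the chord is tangent to the flux there, so that the shock is sonic on that side.

Conversely, every $C^2$ flux vanishing at $y=0,1$ arises from an investment problem: take $f=-g_{yy}/\kappa$, $q=0$ and $H=\int_c^1f$.

## 5 Counting the Boundaries

The waiting intervals at level $c$ depend on the costs at all higher levels, so their number cannot be read from $f(\cdot,c)$. We show that each of them consumes variation of $m$, and that only $f$ can supply it.

Let $K\subset\mathcal I$ be a nondegenerate compact interval, and let $\|j\|_K$ be the essential total variation on $\mathbb R$ of $j1_K$. Put
$$\mathcal N_K(c):=\sum_J\ \sup_{x\in J\cap K}f^-(x,c),$$
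where $J$ runs over the waiting intervals at level $c$ which meet $K$. This function is Borel, since it can be written as a supremum over finite families of rational points.

**Theorem 5.1.** *Suppose that $\int_0^1\|f(\cdot,c)\|_K\,dc<\infty$. Then for every $c\in[0,1]$,*
$$\|m(\cdot,c)\|_K+2\int_c^1\mathcal N_K(c')\,dc'\ \le\ \int_c^1\|f(\cdot,c')\|_K\,dc' . \tag{5.1}$$
*In particular, for almost every $c$ and every $\varepsilon>0$, only finitely many waiting intervals meet $\{x\in K:f(x,c)\le-\varepsilon\}$.*

Equality holds for $f\equiv-1$, so the constant 2 cannot be increased.

*Proof.* For $\theta>0$, let $n_j^\pm(\theta)$ be the least number of intervals whose union equals $\{\pm j>\theta\}\cap K$ up to a null set. The coarea formula [1, Thm. 3.40] reads
$$\|j\|_K=2\int_0^\infty\big(n_j^+(\theta)+n_j^-(\theta)\big)\,d\theta .$$
Apply it to $j=m_{i-1}+f_i$ in (3.4). By Lemma 3.2, multiplication by $1_{D_i}$ does not increase $n^+$ and makes $n^-$ vanish. Therefore
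$$\|m_i\|_K+2\int_0^\infty n_j^-(\theta)\,d\theta\le\|m_{i-1}\|_K+\|f_i\|_K. \tag{5.2}$$
Summing, and using lower semicontinuity of the variation, we find that
$$\Theta(s):=\int_{1-s}^1\|f(\cdot,c)\|_K\,dc-\|m(\cdot,1-s)\|_K$$
is finite and nondecreasing, with $\Theta(0)=0$.

Fix $s\in(0,1)$. Choose interior points $x_1<\dots<x_N$ of $K$ in distinct waiting intervals at level $1-s$, with $f(x_k,1-s)<0$. Run (3.2) from $s$ to $s+\delta$. For small $\delta$, two facts hold at every step of every partition.

- Near each $x_k$ we have $f_i<0$, and hence $m_i=0$ by induction.
- Since $\|w_i-w(\cdot,s)\|_\infty\le\delta\|g\|_\infty$, the function $w_i$ is not affine between $x_k$ and $x_{k+1}$. So $D_i$ separates these points.

By Lemma 3.2, $n_j^-(\theta)\ge\#\{k:f_i(x_k)<-\theta\}$. Summing (5.2) and passing to the limit gives
$$\Theta(s+\delta)-\Theta(s)\ge2\sum_k\int_{1-s-\delta}^{1-s}f^-(x_k,c)\,dc .$$
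Thus $\Theta'(s)\ge2\mathcal N_K(1-s)$ wherever $\Theta$ is differentiable. Integration proves (5.1). ∎

**Corollary 5.2.** *Under the hypothesis of Theorem 5.1, fix $c$. Let $n_K(P_0)$ be the number of components of $\{x:V(x,c)<U(x,c)-P_0\}$ whose closures lie in the interior of $K$. Then, with an upper integral on the left,*
$$\int_{\mathbb R}n_K(P_0)\,dP_0\le\frac1{2\lambda}\Big(\|H(\cdot,c)\|_K+\int_c^1\|f(\cdot,c')\|_K\,dc'\Big).$$

*Proof.* We may assume the right-hand side is finite. We have $P_0-U=\mathcal Rj$ with $j=\lambda P_0-(H-m)$. For almost every $P_0$, the set $\{j<0\}\cap K$ is essentially a finite union of separated intervals. By (3.3) and Lemma 3.2, each component counted by $n_K$ contains one of these intervals, and so accounts for two boundary points. Apply the coarea formula to $H-m$ and use (5.1). ∎

## 6 The Case of a Single Sign Change

Theorem 5.1 allows exceptional levels, and it does not limit how often a boundary changes direction. We now exclude both kinds of infinite behaviour under two further conditions. A set or function is called *tame* if it is definable in the Pfaffian closure of the real field with restricted analytic functions. Appendix B lists the facts we use.

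**Assumption 6.1.**

(a) $f$ is $C^1$, and $\mu$, $\sigma$, $q$ and $(x,c)\mapsto\mathcal RH(x,c)$ are tame.

(b) For each $c\in[0,1]$, the function $f(\cdot,c)$ has at most one zero, and changes sign there.

By (2.2), this holds in the model of [9] whenever $\Phi$ is analytic on $[0,1]$.

**Theorem 6.2.** *Under Assumption 6.1, $U$ is tame and $V$ is a tame function of $(x,c,P_0)$. In particular there is $N<\infty$ such that, for every $P_0$, the boundary of the entry region $\{V=U-P_0\}$ consists of at most $N$ analytic arcs and points, and each section of this region at fixed $c$ has at most $N$ components.*

The difficulty is one of memory. When an end of a face recedes, it leaves behind curvature of $w$. That curvature determines the speed of any end which later advances over the same prices. One change of direction can therefore cause others, and we must show that they do not accumulate.

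### 6.1 Tangent Points and Pivots

By Appendix B, the functions $G$, $g$ and $F$ are tame. We may therefore split $[0,1]$ into finitely many closed time intervals on each of which, after replacing $y$ by $1-y$ if necessary,
$$F(\cdot,s)<0\ \text{ on }(0,z(s)),\qquad F(\cdot,s)>0\ \text{ on }(z(s),1).$$
Here $z$ is tame and continuous, takes values in $[0,1]$, and is constant or strictly monotone. We work on one such interval.

Let $\Delta(a,b,s):=\big(g(b,s)-g(a,s)\big)/(b-a)$. Then
$$(b-a)^2\Delta_b(a,b,s)=-\int_a^b(\eta-a)F(\eta,s)\,d\eta. \tag{6.1}$$
For $a<z(s)$, the function $\Delta(a,\cdot,s)$ therefore increases strictly up to a point $T(a,s)\in[z(s),1]$ and decreases strictly afterwards. If $z(s)<1$ then $T(a,s)>z(s)$. For $a\ge z(s)$ put $T(a,s):=a$. The function $T$ is tame, and the strict signs in (6.1) show that it is continuous.

Suppose that $0<a<z(s)$ and $T<1$. Then (6.1) vanishes at $b=T$, which forces $\int_a^TF<0$. By the implicit function theorem, $T$ is $C^1$ there with $T_a<0$. Hence $T(\cdot,s)$ is nonincreasing on $[0,z(s))$.

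The function $g(\cdot,s)$ lies below its chord on $[a,b]$ exactly when $b\le T(a,s)$. By Proposition 3.4, every face $[a,b]$ satisfies $b\le T(a,s)$. In particular a proper face has $a<z(s)$. Moreover, for $s'<s$,
$$w(\cdot,s')\text{ affine on }[a,b]\ \Longrightarrow\ w(\cdot,s)\text{ affine on }\Big[a,\ b\wedge\min_{[s',s]}T(a,\cdot)\Big]. \tag{6.2}$$

Let $\mathcal B$ be the tame set of pairs $(a,s)$ such that $T(a,\cdot)$ is strictly decreasing near $s$. On $\mathcal B$ we have $a<z(s)$ and $T<1$. A continuous nonincreasing function $\zeta$ on $[s_0,s_1]$ is a *pivot* if
$$a\le\zeta(s)\le T(a,s)\qquad\text{whenever }(a,s)\in\mathcal B\text{ and }s_0<s<s_1 .$$

**Lemma 6.3.** *If $z$ is nonincreasing then $z$ is a pivot. If $z$ is strictly increasing, the time interval splits into finitely many intervals each having a constant pivot.*

*Proof.* The first statement is immediate. For the second, let $s\mapsto(\alpha(s),s)$ be a tame curve in $\mathcal B$ and put $\beta(s):=T(\alpha(s),s)$. Then $\alpha$ and $\beta$ cannot both be strictly increasing. Otherwise, for $s'>s$,
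$$T(\alpha(s),s')\ge T(\alpha(s'),s')>T(\alpha(s),s),$$
contrary to the definition of $\mathcal B$.

By compactness it suffices to find a pivot on each side of a given time $s_*$. Write $z_*:=z(s_*)$. In each of the following cases, failure would give a curve as above by curve selection.

- *To the right of $s_*$* take $\zeta=z_*$. A violating curve has $z_*<\alpha<z$. Both $\alpha$ and $\beta$ then tend to $z_*$ from above as $s\downarrow s_*$, so both increase.
- *To the left of $s_*$, when $z_*<1$,* take $\zeta=z_*$. A violating curve has $z\le\beta<z_*$. Since $T(a,s_*)>z_*$ for $a<z_*$, both $\alpha$ and $\beta$ tend to $z_*$ from below, so both increase.
- *To the left of $s_*$, when $z_*=1$,* the same argument shows that $\mathcal B$ does not accumulate at $(1,s_*)$. Take $\zeta=z(s_0)$ with $s_0$ close to $s_*$. ∎

### 6.2 Proof of Theorem 6.2

Let $S=[s_0,s_1]$ carry a pivot $\zeta$ given by Lemma 6.3, and suppose that $w(\cdot,s_0)$ is tame. We show that $w$ is tame on $[0,1]\times S$. Since $w(\cdot,0)=0$, induction then gives tameness of $U$. The claims on $V$ follow from (3.3) and cell decomposition.

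Times below lie in $(s_0,s_1)$ unless stated otherwise. Let $[l(s),r(s)]$ be the face of $\zeta(s)$, called the *pivot face*, and put $\rho(s):=T(l(s),s)$. Then $r\le\rho$. The function $r$ is upper semicontinuous because $w$ is continuous.

**Step 1. The left end never recedes.** Let $[a,b]$ be a face at a time $s'<s$, with $a<\zeta(s)$. We have $T(a,s')\ge b$, and on $[s',s]$ the function $T(a,\cdot)$ cannot decrease while it is below $\zeta(s)$. By (6.2), $w(\cdot,s)$ is affine on $[a,b\wedge\zeta(s)]$. In particular $l$ is nonincreasing.

It also follows that a point $y<\zeta(s)$ which is not interior to a face at time $s$ has not been so since $s_0$. At such a point $\pi(y,\cdot)=0$ on $(s_0,s)$. The point $l(s)$ is either zero or a limit of such points. Hence
$$w(l(s),s')=w^{s_0}(l(s),s')\quad(s'\le s),\qquad w(\cdot,s)=\operatorname{cav}_{[0,l(s)]}w^{s_0}(\cdot,s)\quad\text{on }[0,l(s)]. \tag{6.3}$$

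**Step 2. A first subdivision.** We split $(s_0,s_1)$ into finitely many points and open intervals such that, on each interval, $l$ is continuous and the pivot face is either always proper or always a point.

Put $M:=-w^{s_0}_{yy}$, so that $M_s=F$. Let
$$\vartheta(y):=\inf\{s\in S:M(y,s)<0\},$$
with value $s_1$ if the set is empty. Remove from $[0,1]$ a finite set containing $0$, $1$, and $\zeta$ if it is constant. Choose it so that on each remaining interval $Y$, the function $w(\cdot,s_0)$ is $C^3$, and $\vartheta$ is either constant or $C^1$ with nonzero derivative. Since $l$ is monotone, we may assume that it is constant or stays in one $Y$.

Suppose that $l$ is constant. If $\zeta=z$, the pivot face is proper exactly when $l<z$. If $z$ is increasing, a proper pivot face stays proper by (6.2). So the claim holds in this case.

Suppose now that $l$ stays in $Y$. By (6.3), $w^{s_0}(\cdot,s')$ touches the concave function $w(\cdot,s')$ from below at $l(s)$, for all $s'\le s$. Thus
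$$M(l(s),s')\ge0\quad(s'\le s),\qquad\vartheta(l(s))\ge s. \tag{6.4}$$

If $l$ jumps at $s$, monotonicity of $\vartheta$ gives $\vartheta\ge s$ on $[l(s),l(s-)]$. On this interval $w^{s_0}(\cdot,s)$ is therefore concave. It lies below the affine function $w(\cdot,s)$ and equals it at both ends. So $M(\cdot,s)$ vanishes on the interval. But $M(y,\cdot)$ has at most two zeros for each $y\in Y$. The tame set $\{M=0\}$ thus has dimension at most one, and contains such an interval for only finitely many $s$. Hence $l$ has finitely many jumps.

If $\zeta$ is constant then $l<\zeta$, and the pivot face is proper. Otherwise $\zeta=z$ is strictly decreasing, and the pivot face is a point exactly when $l=z$. Note that $M(y,\cdot)$ is then smallest at the time when $z=y$. If $\vartheta<s_1$ on $Y$, (6.4) therefore excludes $l=z$.

In the remaining case $M\ge0$ on $Y\times S$. We show that $l(s')=z(s')$ implies $l(s)=z(s)$ for $s>s'$. By Proposition 3.3(iii), $(w-w^{s_0})(\cdot,s')$ is convex on $Y$. It is nonnegative and vanishes at $l(s)$ and $z(s')$, hence between them. So $w^{s'}=w^{s_0}$ on $[l(s),z(s')]$. Beyond $z(s')$ we have $F>0$, and so $w^{s'}$ is concave on $[l(s),1]$ up to time $s$.

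By Proposition 3.3(iii) again, $(w-w^{s'})(\cdot,s)$ is convex on $[l(s),1]$. It is nonnegative and vanishes at both ends, so it is zero. Hence $w(\cdot,s)=w^{s_0}(\cdot,s)$ on $[l(s),z(s)]$. For $y<z(s)$ in $Y$ we have $M(y,s)>0$, because $M(y,\cdot)$ is nonnegative and strictly decreasing near $s$. Since $w(\cdot,s)$ is affine on $[l(s),z(s)]$, this interval is a point.

**Step 3. Motion of a proper pivot face.** Consider an interval from Step 2 on which the pivot face is proper. Either $l$ is constant or $l<\zeta$. In both cases the pivot face contains a fixed nondegenerate interval locally in time; when $l$ is constant this follows from (6.2). Its slope $\xi$ is therefore locally Lipschitz, and Proposition 3.4(ii) gives
$$\partial^+\xi=\Delta(l,r,s). \tag{6.5}$$
Applying (6.2) along a fine partition of $[s',s'']$ and using continuity of $l$ and $T$, we obtain
$$r(s'')\ge r(s')\wedge\min_{[s',s'']}\rho. \tag{6.6}$$

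Let $l$ stay in $Y$. Then $\xi(s)=w^{s_0}_y(l(s),s)$, so as $\tilde s\to s$,
$$\xi(\tilde s)-\xi(s)=-\big(M(l(s),s)+o(1)\big)\big(l(\tilde s)-l(s)\big)+\big(g_y(l(s),s)+o(1)\big)(\tilde s-s).$$
Also $\Delta(l,r,s)-g_y(l,s)\ge\Delta(l,\zeta,s)-g_y(l,s)$, and the right-hand side is continuous and positive.

If $M(l(s),s)=0$, it follows that $l$ has two-sided derivative $-\infty$ at $s$. Since $F(l(s),s)<0$, we also have $\vartheta(l(s))=s$. When $\vartheta'\ne0$ this contradicts (6.4) on one side of $s$. When $\vartheta$ is constant it occurs at most once. After a further finite subdivision, $l$ is thus locally Lipschitz and
$$\partial^+l=-\frac{\Delta(l,r,s)-g_y(l,s)}{M(l,s)}\ge-v(l,s),\qquad v(a,s):=\frac{\Delta(a,T(a,s),s)-g_y(a,s)}{M(a,s)}, \tag{6.7}$$
with equality when $r=\rho$.

**Step 4. Two situations in which tameness propagates.** Let $(s',s'')$ lie in an interval of the subdivision, and let $w(\cdot,s')$ be tame. We claim that $w$ is tame on $[0,1]\times[s',s'']$ in either of the following cases.

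(A) On $(s',s'')$, either $r$ is nondecreasing or the pivot face is always a point.

(B) On $(s',s'')$, the pivot face is proper, $l$ is tame, and $r=\rho$ is nonincreasing.

In case (A) no face shrinks. Indeed, suppose that $w$ stays affine on a proper face $[a,b]$ up to a last time $s<s''$. Let $[a',b']\supset[a,b]$ be the face at time $s$. By (6.2), $T(a',\cdot)$ falls below $b$ immediately after $s$, while $T(a',s)\ge b'\ge b$. So $T(a',s)=b'=b$, and $(a',\tilde s)\in\mathcal B$ for $\tilde s$ slightly larger than $s$. Hence $[a',b']$ is the pivot face. Under (A) a proper pivot face only grows, which is a contradiction.

Thus $w=w^{s'}$ at every point which is not interior to a face. It follows that $w(\cdot,s)=\operatorname{cav}w^{s'}(\cdot,s)$, which is tame in $(y,s)$.

In case (B), $w$ is tame for $y\le l(s)$ by (6.3). It is tame on the pivot face because (6.5) makes $\xi$ the primitive of a continuous tame function. No proper face lies further right, since $r\ge z$. For $y>r(s)$ we therefore have
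$$w(y,s)=w^{s_y}(y,s),\qquad s_y:=\inf\{\tilde s>s':r(\tilde s)\le y\}.$$
Either $s_y=s'$ or $y=r(s_y)$, so this too is tame.

**Step 5. Reduction to finitely many intervals of types (A) and (B).** Only proper pivot faces need attention.

If $l$ is constant then $\rho$ is tame, and we may assume that it is monotone. If $\rho$ is nondecreasing, (6.6) gives (A). If $\rho$ is decreasing, (6.6) gives (A) until $r$ first equals $\rho$, and (B) afterwards.

Now let $l$ stay in $Y$. On the open tame set where $a\in Y$, $a<z(s)$, $M>0$ and $T<1$, the function $v$ is $C^1$ and $(a,s)\mapsto(T(a,s),s)$ is a diffeomorphism. On its image define the continuous tame function $\Lambda$ by
$$\Lambda(T(a,s),s):=T_s(a,s)-T_a(a,s)v(a,s).$$
Since $T_a<0$, (6.7) shows that whenever $\rho<1$,
$$\partial^+\rho\le\Lambda(\rho,s),\qquad\text{with equality if }r=\rho. \tag{6.8}$$

Call $s$ a *receding time* if $r(s)=\rho(s)<1$ and $\Lambda(\rho(s),s)<0$. After such a time, $\rho$ decreases for as long as $\Lambda(\rho,\cdot)<0$, and then $r=\rho$ by (6.6). The receding times therefore form disjoint nondegenerate intervals, which we call *episodes*. During an episode $l'=-v(l,s)$, so $l$ is tame by (T3) in Appendix B, and (B) holds.

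We shall use the following observation.

(∗) *Let $\beta<1$ be $C^1$ with $\beta'<0$. If $r\ge\beta$ at one time and $r<\beta$ at a later time, then $r=\beta$ at some receding time $s$ between them (possibly the first).*

To see this, let $s$ be the last time between them with $r\ge\beta$. It exists by upper semicontinuity. Inequality (6.6) forces $r(s)=\rho(s)=\beta(s)$ and $\partial^+\rho(s)<0$. Now use (6.8).

Taking $\beta$ affine in (∗) shows that $r$ is nondecreasing on any interval without receding times. So (A) holds between episodes, and it remains to show that there are finitely many episodes.

An episode which ends inside our time interval ends at a point $(\rho(s),s)$ of $\{\Lambda=0\}$ on the boundary of $\{\Lambda<0\}$, with $r(s)=\rho(s)$. Take a cell decomposition over the $s$-axis compatible with the sign of $\Lambda$. Apart from finitely many times, these end points lie on finitely many $C^1$ graphs $\beta(s)$, on each of which $\Lambda=0$ and $\beta'$ has constant sign.

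Suppose that two episodes end on the same graph, at times $s'<s''$. Just before $s''$, the function $r=\rho$ is strictly decreasing and its derivative tends to zero.

- If $\beta'<0$, then $r<\beta$ just before $s''$. By (∗) there is a receding time on the graph. This is impossible because $\Lambda=0$ there.
- If $\beta'\ge0$, then $\rho>\beta$ just before $s''$. So $\Lambda<0$ on the open cell immediately above the graph. In that cell $\rho-\beta$ decreases, by (6.8). Hence $\rho$ cannot have risen above $\beta$ after $s'$, which is again a contradiction.

Each graph therefore carries at most one end point, and the proof is complete. ∎

### 6.3 The Optimal Boundaries and Control

Let $\mathcal C$ be the set of pairs $(x,c)$, $c<1$, for which $x$ lies in a waiting interval at level $c$. By Theorem 6.2 there are levels $0=c_0<\dots<c_n=1$ such that, over each $(c_{j-1},c_j)$, the set $\mathcal C$ is a finite union of *bands* $a(c)<x<b(c)$. Each side of a band is either an end of $\mathcal I$, or an analytic function whose derivative has constant sign.

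We call an interior side *reflecting* if it moves outwards as $c$ increases, that is, if $b'>0$ or $a'<0$. Otherwise we call it *repelling*.

**Theorem 6.4.** *Let Assumption 6.1 hold.*

(i) *On a reflecting side $(U_c+q)_x=0$. On a repelling side $x=\gamma(c)$,*
$$m\,\gamma'=\tfrac12\sigma^2\,(U_c+q)_x . \tag{6.9}$$
*The derivative in $x$ is taken from inside the band and $m$ is evaluated from outside.*

(ii) *The following rule is optimal. From $(x,c)$, jump to the level $\inf\{c'>c:(x,c')\in\mathcal C\}\wedge1$. In the band so reached, buy the least amount which prevents $X$ from crossing its reflecting sides. Restart the rule when $X$ meets a repelling side or the inventory reaches the next level $c_j$.*

(iii) *This control has at most one more jump than there are bands.*

*Proof.* (i) Use the orientation of Section 6.1. A reflecting side recedes as $s$ increases. By (6.2), only a right end $b=T(a,s)<1$ can do so. There the chord is tangent to $g$, so $\pi_y=0$.

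For a repelling side $\hat\gamma(s)$ in the variables $(y,s)$, the points just outside $\hat\gamma(\tilde s)$ belong to no proper face during $[s,\tilde s]$, when $\tilde s-s$ is small. The slope of the face at time $\tilde s$ is therefore $w^{s}_y(\hat\gamma(\tilde s),\tilde s)$. Differentiating at $\tilde s=s$ and using Proposition 3.4(ii) gives $\kappa m\,\hat\gamma'=-\pi_y$. Since $\hat\gamma'=-y'\gamma'$ and $\pi_y=(U_c+q)_x/(hy')$ on the side, this is (6.9).

(iii) Suppose that the state leaves a band through a repelling right side, and lands in a band over the same interval $(c_{j-1},c_j)$. The new band lies further right. Its left side has moved left past the current price, and so is reflecting. Hence the state can only continue through bands further to the right. The same applies on the left, so no band is visited twice.

(ii) A jump passes through levels at which $\pi=0$, so $W$ decreases by exactly $\int\mathcal Rf\,dc'$ over the jump.

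Within a band the control is continuous and $W=A_1(c)\phi+A_2(c)\psi$. By Proposition 3.4(ii), $A_1$ and $A_2$ are $C^1$, with derivatives that are bounded while the band meets a fixed compact set. The same proposition gives $W_c=-\mathcal Rf$ on its sides. Itô's formula shows that
$$e^{-\lambda t}W(X_t,C_t)+\int_c^{C_t}e^{-\lambda\tau_{c'}}\mathcal Rf(X_{\tau_{c'}},c')\,dc'$$
is a local martingale. Both $|W|$ and $|\mathcal Rf|$ are at most $\mathcal R\bar H$, and $e^{-\lambda t}\mathcal R\bar H(X_t)$ is of class (D) and tends to zero. The local martingale is therefore uniformly integrable. Letting $t\to\infty$ shows that the control attains (2.1). ∎

**Remark 6.5.** Smoothness cannot replace tameness. Let $X$ be a Brownian motion and $q=0$. Let $\gamma:\mathbb R\to(\frac13,\frac23)$ be smooth and strictly increasing, and let $\chi\ge0$ be smooth and bounded. There is a unique bounded smooth function $\omega$ such that
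$$f(x,c):=(c-\gamma(x))\,e^{\omega(x)(c-\gamma(x))}\quad\text{satisfies}\quad\int_0^1f(x,c)\,dc=\chi(x).$$
Assumption 6.1(b) holds. Since $\int_c^1f\ge0$ for all $c$, we have $w=G$ and $m(\cdot,0)=\chi$. A suitable $\chi$ thus gives infinitely many waiting intervals in a bounded range of prices.

## 7 Conclusion

For a one-dimensional price, irreversible investment without convexity is governed by a scalar conservation law. Its shocks give the waiting intervals, and one further concave envelope gives the entry rule. For tame data with a single sign change, both policies have a finite description. In particular the kink observed in [9] can be repeated only a bounded number of times, uniformly in the premium.

Sections 4 and 5 place no restriction on the sign changes of $f$. The proof of Theorem 6.2 does need one, since it relies on one end of the pivot face never receding. We have not proved that theorem when $f(\cdot,c)$ changes sign several times.

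## Appendix A. Some Proofs from Section 3

*Proof of Proposition 3.1.* Suppose that $\hat v$ is continuous on $[0,1]$ and vanishes at both ends. Then $\sup_\tau\mathsf E\,e^{-\lambda\tau}v(X_\tau)$ has transform $\operatorname{cav}\hat v$, as in [8]. Indeed, affine majorants of $\hat v$ correspond to nonnegative combinations of $\phi$ and $\psi$, which are $\lambda$-excessive. Exit times from compact intervals produce the chords of $\hat v$.

Take first $s'=0$. Rounding the inventory down to the levels $1-s_i$ changes the gain in (2.1) by at most the mesh times $\mathcal R\bar H$. A rounded control is an ordered family of $n$ stopping times, with rewards $\mathcal Rf_n,\dots,\mathcal Rf_1$. Its optimal gain is $hw_n$, by induction. The upper bound uses excessivity of each $hw_i$. The lower bound concatenates nearly optimal exit times, for which only finitely many states occur.

For general $s'$, prefix a fine partition of $[0,s']$ and use that $\operatorname{cav}$ is a contraction in the supremum norm. The entry problem adds an initial stopping time with reward $P_0-\mathcal RH(\cdot,c)$, and the same argument gives (3.3). ∎

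*Proof of Lemma 3.2.* The function $\operatorname{cav}v$ is affine on each component of the complement of $D$, and has the same derivative as $v$ on $D\cap(0,1)$. Its derivative is therefore locally Lipschitz, and its second derivative is $v''1_D$ a.e. This and (3.1) give the first two claims.

A strictly convex function cannot touch a concave majorant at an interior point. On a component of the complement of $D$, the function $v$ lies strictly below its chord, and so is not concave. These facts give the last two claims. ∎

*Proof of Proposition 3.3.* In (3.2) we have $w_n\ge w^{s'}(\cdot,s)$ and $\|w_n-w_0\|_\infty\le(s-s')\|g\|_\infty$. This gives (i).

Starting from $s'=0$, Lemma 3.2 gives (3.4) and
$$0\le m_i\le(m_{i-1}+f_i)^+\le s_i\bar H .$$
Weak\* compactness and (3.1) give $W=\mathcal Rm$. The same argument then applies from any $s'$, proving (ii).

Under the hypothesis of (iii), each sum $m_0+f_1+\dots+f_i$ is nonnegative on $Y$. By induction it dominates $m_i$ there. Hence $w_n-w^{s'}(\cdot,s)$ is convex on $Y$, and so is its limit. ∎

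*Proof of Proposition 3.4.* (i) Write $v=w(\cdot,s)$ and $g=g(\cdot,s)$. For $\alpha,\beta>0$ let $\bar v:=\operatorname{cav}(v+(\alpha+\beta)g)$ and $\theta:=\alpha/(\alpha+\beta)$. The concave function $\theta\bar v+(1-\theta)v$ dominates $v+\alpha g$. Hence
$$\operatorname{cav}(v+\alpha g)+\beta g\le\theta\bar v+(1-\theta)\big(v+(\alpha+\beta)g\big)\le\bar v .$$
It follows that $\operatorname{cav}(\operatorname{cav}(v+\alpha g)+\beta g)=\bar v$. With the flux frozen at time $s$, the scheme (3.2) thus collapses to one step. Freezing the flux on $[s,s+\varepsilon]$ causes an error $o(\varepsilon)$.

(ii) Let $[a,b]$ be the face of $y\in(0,1)$, and let $\ell$ be the tangent to $v$ at $y$. If an affine function $\ell'$ strictly dominates $g$ on $[a,b]$, compactness gives $\ell+\varepsilon\ell'\ge v+\varepsilon g$ on $[0,1]$ for small $\varepsilon$. Chords within $[a,b]$ give the opposite bound. By (i),
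$$\partial_s^+w(y,s)=\operatorname{cav}_{[a,b]}g\,(y).$$
This is trivially true at $y=0,1$.

As $s'\uparrow s$, the left end of the face of $a$ at time $s'$ tends to $a$. Otherwise $v$ would be affine to the left of $a$. By the last display and uniform continuity of $g$, we get $\pi(a,s')\to0$. Likewise $\pi(b,s')\to0$.

Now $\big(w(\cdot,s)-w(\cdot,s-\varepsilon)\big)/\varepsilon$ is convex on $[a,b]$. It tends to $g$ at both ends, and its lower limit is at least $g$ everywhere. So $g$ lies below its chord, which therefore equals $\operatorname{cav}_{[a,b]}g$.

(iii) If a function lies below its chord on $[a,b]$, then its concave envelope is affine on $[a,b]$. Apply this at each step of (3.2). ∎

## Appendix B. Some Facts on Tame Sets

The following results are from [13, 16, 18].

**(T1)** Polynomials, the exponential, and restrictions to compact boxes of functions analytic near them are tame. Anything defined from tame objects by a first order formula is tame. This includes compositions, inverses, limits, derivatives, suprema and concave envelopes.

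**(T2)** Finitely many tame sets admit a common decomposition into finitely many analytic cells [16]. Consequently a tame function of one variable is piecewise analytic and monotone, and the sections of a tame set have a bounded number of components. A planar tame set whose sections in one direction are finite has dimension at most one. Every point in the closure of a tame set is the limit of a tame curve in that set.

**(T3)** Primitives of continuous tame functions of one variable are tame. If $v$ is tame and $C^1$ on an open planar set, then every solution of $l'=v(l,s)$ on an interval, with graph in that set, is tame. Indeed its graph is a Rolle leaf over that interval (see [18], the main theorem, its corollary and Example 1.3).

Under Assumption 6.1, the functions $\psi'/\psi$ and $\phi'/\phi$ solve a Riccati equation with tame $C^1$ coefficients. So $\psi$ and $\phi$ are tame by (T3), and hence so is
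$$G(\cdot,s)=\big(\mathcal RH(\cdot,1-s)-\mathcal RH(\cdot,1)-sq\big)/h .$$
By (3.1) and (T3), $\mathcal RH$ is tame whenever $H=\sum_{i=1}^kA_i(c)j_i(x)$ with continuous tame factors and $\mathcal R|j_i|<\infty$.
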